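# A NEARLY EXPONENTIAL LOWER BOUND FOR DETERMINISTIC INVERSE-FREE SCHEMES FOR GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we study the cost of solving a general variational inequality in $\mathbb R^d$ when the mapping $g$ can be evaluated but its inverse cannot. For all large $d$, every deterministic scheme making at most $\exp(cd/\log d)$ evaluations fails to reduce the residual on some problem in which the operator is $g$ itself and $g$ is a volume-preserving $C^\infty$ diffeomorphism with bi-Lipschitz constant $d^{53}$. The evaluations are exact and may include derivatives of all orders; no bound on higher derivatives is assumed. Exhaustive search halves the residual of such problems with $\exp(O(d\log d))$ evaluations, so the bound is optimal up to logarithmic factors in the exponent. For volume-preserving $g$, a randomized scheme needs only polynomially many evaluations. The main tool is a deterministic online dimension reduction for $\exp(cd/\log d)$ points whose distortion is polynomial in $d$.

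## 1. Introduction

General variational inequalities, introduced by Noor [2], impose the constraint and the monotonicity condition on $g(u)$ instead of on the unknown $u$. Shi [1] treats their set-valued mixed quasi form by two kinds of methods. His three-step schemes only evaluate $g$, but need $g$ to be close to the identity. His extragradient-type method is stated for injective $g$ in a finite-dimensional space, but calls $g^{-1}$ at every step. The same structure appears in learning under the name of hidden monotonicity. There Sakos et al. [3] and D'Orazio et al. [4] replace the inverse by Gauss–Newton or gradient steps, whose cost estimates involve the smoothness of $Dg$. It is natural to ask what avoiding $g^{-1}$ costs in terms of the dimension and the conditioning of $g$ alone.

In this paper, we show that deterministic schemes cannot do much better than exhaustive search. When $g$ has bi-Lipschitz constant $d^{53}$ and the underlying resolvent mapping contracts by a factor $1/2$, the worst-case cost of halving the residual lies between $\exp(cd/\log d)$ and $\exp(Cd\log d)$ evaluations. The lower bound already holds for the equation $g(u)=0$ with $g$ smooth and volume-preserving. For such $g$, random sampling has polynomial cost.

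Exponential lower bounds are known for Brouwer fixed points, by Hirsch, Papadimitriou and Vavasis [5] and Rubinstein [6], and for stationary points of Lipschitz functions, by Kornowski and Shamir [7] and Kornowski [8]. They do not cover bi-Lipschitz equations, where each evaluation reveals the distance to the solution up to a known factor.

Our proof answers all queries inside a hyperplane that misses the origin. This requires reducing the dimension of points chosen by a scheme that sees the earlier answers. A linear Johnson–Lindenstrauss map [9] is of no use, since $d$ queries reveal its kernel. The online embeddings of Indyk et al. [10] and of Bhore, Filtser and Tóth [11] lose a factor that depends on the aspect ratio or is a power of the number of points. Newman and Rabinovich [12] show that a polynomial loss is unavoidable for deterministic embeddings of general metrics. For Euclidean points we avoid it by repeatedly shrinking the derivative of the embedding near the queries, in a norm adapted to that derivative.

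Several ingredients are adapted from earlier work. Lemma 2.1 uses Klee's two shears [13], and Lemma 2.2 is the method of Erdős and Selfridge [14]. Lemma 3.1 is a version of the hidden path of [5, 6]. The partition of unity in Section 4 is a smooth form of ball carving, as in [15], and the counting in Lemma 4.3 resembles the cup game of [16]. The randomized upper bound applies standard sampling theory; sampling through measure-preserving bi-Lipschitz maps was considered in [17].

## 2. Preliminaries

Let $H=\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $g:H\to H$ and $N:H\times H\to H$, let $T,V$ be set-valued mappings with nonempty values, and let $\phi(\cdot,z)$ be proper, convex and lower semicontinuous for each $z$. The problem of [1] is to find $u\in H$, $w\in Tu$, $y\in Vu$ such that
$$\langle N(w,y),g(v)-g(u)\rangle+\phi(g(v),g(u))-\phi(g(u),g(u))\ge0,\quad\forall v\in H. \tag{2.1}$$
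If $T=V=I$, $N(w,y)=g(w)$, $\phi=0$ and $g$ is onto, then (2.1) becomes
$$g(u)=0. \tag{2.2}$$
In this case the operator is $g$-strongly monotone with constant $1$.

**Definition 2.1** A bijection $g$ is *$L$-bi-Lipschitz* if $g$ and $g^{-1}$ are $L$-Lipschitz. Problem (2.1) belongs to $\mathcal P(d,L,\theta)$, where $\theta<1$, if

(1) $g$ is $L$-bi-Lipschitz;

(2) $N(w,y)$ has a common value $N(u)$ for $w\in Tu$, $y\in Vu$;

(3) for a given $\rho>0$, with $J_z=(I+\rho\,\partial\phi(\cdot,z))^{-1}$, the mapping $\Theta(z)=J_z[z-\rho N(g^{-1}z)]$ is $\theta$-Lipschitz.

Such a problem has a unique solution $u^*$, determined by $g(u^*)=\Theta(g(u^*))$; see [1, Lemma 3.1]. The residual
$$R(u)=|g(u)-J_{g(u)}[g(u)-\rho N(u)]|$$
is computable without $g^{-1}$, and $|u-u^*|\le LR(u)/(1-\theta)$. For (2.2) with $\rho=1$ we have $\Theta=0$ and $R(u)=|g(u)|$.

**Definition 2.2** An *inverse-free scheme* knows $d,L,\theta,\rho$ and the resolvents. It learns about $g$ and $N$ only by evaluating them at points of its choice. All other computation is free.

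**Definition 2.3** A deterministic rule acting on sequences is *causal* if its $t$-th output depends only on the first $t$ inputs.

Our causal rules work for every input sequence, and hence also for adaptively chosen ones.

Below, $c,C$ are positive absolute constants that may change from line to line, and $d$ is sufficiently large. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Put
$$q=\lfloor c_0d/\log d\rfloor,\quad n=2^q,\quad p=C_0q,\quad k=100p,\quad m=\lfloor d/50\rfloor,\quad D=\lceil60d\log d\rceil .$$
The integer $C_0$ is fixed in Lemma 3.1, and the small constant $c_0$ is fixed last.

We use the following Gaussian estimates [18]. A standard Gaussian vector in $\mathbb R^a$ has norm above $2\sqrt a$ with probability at most $e^{-a/2}$. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\sigma_1>\sqrt a+\sqrt b+t$ and $\sigma_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

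**Lemma 2.1** Suppose that at most $e^{cd}$ pairs $x_t,y_t\in\mathbb R^d$ satisfy
$$\Lambda^{-1}|x_s-x_t|\le|y_s-y_t|\le\Lambda|x_s-x_t|,\qquad \Lambda\ge1 .$$
Then there is a volume-preserving, $36\Lambda^2$-bi-Lipschitz $C^\infty$ diffeomorphism $g$ with $g(x)=y_t+x-x_t$ near each $x_t$.

**Proof.** By concentration on the sphere, there is a subspace $E$ of dimension $\lfloor d/2\rfloor$ such that the projections onto $E$ and $E^\perp$ both retain at least half the length of every $x_s-x_t$ and $y_s-y_t$. Write $x_t=(a_t,b_t)$ and $y_t=(a_t',b_t')$ in $E\oplus E^\perp$.

The maps $f_1(a_t)=b_t'-b_t$ and $f_2(b_t')=a_t'-a_t$ are $4\Lambda$-Lipschitz. Extend them as constants to very small balls, apply Kirszbraun's theorem, and mollify. This gives smooth $5\Lambda$-Lipschitz maps that are constant near the data points. Let $g$ be the shear $(a,b)\mapsto(a,b+f_1(a))$ followed by the shear $(a,b)\mapsto(a+f_2(b),b)$. ∎

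**Lemma 2.2** Let $(\gamma_v)$ be countably many independent Gaussian vectors. In each of finitely many rounds, some Borel events are announced, each depending on finitely many $\gamma_v$, and then values must be chosen for finitely many further $\gamma_v$. Suppose that each event, when announced, has probability at most $\pi$ with the values already chosen substituted. Suppose also that fewer than $1/\pi$ events are announced in all. Then a causal choice of values avoids every event all of whose variables receive values.

**Proof.** By Fubini's theorem, new values can be chosen so that the sum of the conditional probabilities of the announced events does not increase. This sum therefore stays below $1$. ∎

**Lemma 2.3** Let $P,Q$ be positive definite matrices of size at most $d$, with $(1-t)P\le Q\le(1+t)P$ and $t\le1/2$. Then $\|Q^{1/2}P^{-1/2}-I\|\le2\sqrt d\,t$.

**Proof.** Let $Qe=ae$ and $Pf=bf$. Then
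$$\langle e,(Q^{1/2}P^{-1/2}-I)f\rangle=\frac{\sqrt a}{\sqrt a+\sqrt b}\,\langle e,Q^{-1/2}(Q-P)P^{-1/2}f\rangle .$$
The matrix on the right has operator norm at most $2t$. Compare Frobenius norms. ∎

## 3. Labelling schemes at a single scale

In this section, we label points by vectors in $\mathbb R^m$ so that nearby points use few labels and distant points use well separated labels. We begin with a mapping whose fixed points cannot be found in $n$ queries. Let $B^p$ be the closed unit ball of $\mathbb R^p$.

**Lemma 3.1** If $C_0$ is large enough, there is a causal rule assigning to $\beta_1,\dots,\beta_n\in B^p$ points $\zeta_t\in B^p$ such that
$$|\zeta_t-\beta_t|\ge0.03,\qquad|\zeta_s-\zeta_t|\le C|\beta_s-\beta_t| .$$

**Proof.** On receiving $\beta_t$, append ten unit vectors to a list $e_0,e_1,\dots$. Choose each to have inner product at most $10^{-3}$ in absolute value with all earlier $e_l$ and with $\beta_1,\dots,\beta_t$. Concentration on the sphere allows this when $C_0$ is large. Let $\Gamma$ be the final polygonal path with $\Gamma(l)=e_l$, constant after its end, and let $a(\beta)$ be the distance from $\beta$ to $\Gamma$.

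Suppose that $\beta$ is within $0.1$ of $[e_i,e_{i+1}]$. Then $\langle\beta,e_l\rangle\le0.11$ for $l\ne i,i+1$, and one of the two remaining inner products is at least $0.39$. With $w_l=(\langle\beta,e_l\rangle-1/4)_+$, the number $\tau=\sum lw_l/\sum w_l$ thus lies in $[i,i+1]$. It is a locally $C$-Lipschitz function of $\beta$ on $\{a<0.1\}$. Put $\tau^-=(\tau-4)_+$ and define $f(\beta)$ as follows.

- For $a\ge0.09$, $f=e_0$.
- As $a$ falls from $0.09$ to $0.06$, $f$ moves linearly along the chord from $e_0$ to $\Gamma(\tau^-)$.
- As $a$ falls from $0.06$ to $0.03$, $f=\Gamma(s)$, where $s$ moves linearly from $\tau^-$ to $\tau+4$.
- For $a\le0.03$, $f=\Gamma(\tau+4)$.

Then $f:\mathbb R^p\to B^p$ is $C$-Lipschitz. Set $\zeta_t=f(\beta_t)$. The point $\beta_t$ is farther than $1/2$ from every segment whose two endpoints were appended in round $t$ or later. Hence $f(\beta_t)$ is determined in round $t$ and does not involve the end of the path.

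If $f(\beta_t)$ lies on $\Gamma$ and $a(\beta_t)\ge0.03$, the first inequality is clear. Otherwise either $a<0.03$, or $0.06<a<0.09$ and $\tau>4$. In both cases $f(\beta_t)$ is a convex combination of vectors $e_l$ with $l\ne i,i+1$. Its distance from $\beta_t$ is then at least $0.38$. ∎

**Lemma 3.2** There are a number $\kappa=(k/(CD))^4$ and a $3\sqrt D$-Lipschitz map $\xi:B^p\to[-1,1]^D$ with the following property. If $|\zeta-\zeta'|\ge0.005$, then fewer than $k/2$ indices satisfy $|\xi_i(\zeta)-\xi_i(\zeta')|\le\kappa$.

**Proof.** Take $\xi_i(\zeta)=\sin\langle\gamma_i,\zeta\rangle$ with independent standard Gaussian $\gamma_i$. The Lipschitz bound holds with probability above $1/2$.

Fix two points at distance at least $0.0025$. The identity $\sin a-\sin b=2\cos\frac{a+b}2\sin\frac{a-b}2$ shows that their $i$-th values differ by at most $3\kappa$ with probability at most $C\sqrt\kappa$. So this happens for at least $k/4$ indices with probability at most $(CD\sqrt\kappa/k)^{k/4}\le\kappa^{k/16}$, provided the constant in $\kappa$ is large.

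Take a net of $B^p$ of mesh $\kappa\sqrt{k/D}/30$, with at most $\kappa^{-2p}$ points. Since $k=100p$, with probability above $1/2$ the preceding event fails for all pairs of net points at distance at least $0.0025$. Moving a point to the net changes at most $k/100$ coordinates of $\xi$ by more than $\kappa$. The assertion follows. ∎

**Lemma 3.3** There is a causal rule assigning to $y_1,\dots,y_n\in\mathbb R^D$ points $z_t$, each with at most $k$ noninteger coordinates, such that
$$|z_t-y_t|_\infty\le1,\qquad|z_s-z_t|\le d\,|y_s-y_t| .$$

**Proof.** Call a coordinate *$\delta$-critical* if it is within $\delta$ of $\mathbb Z+\frac12$. Call a point *$(h,\delta)$-admissible* if it has at most $h$ such coordinates. Every point is $(D,\frac12)$-admissible.

Let $h>k$, $\delta\le\frac12$ and $\delta'=\kappa\delta/10$. We turn $(h,\delta)$-admissible points into $(0.9h,\delta')$-admissible ones. For an $(h,\delta)$-admissible $y$, say that $\zeta\in B^p$ is *bad* if $y+\frac\delta2\xi(\zeta)$ has more than $0.9h$ coordinates that are $\delta'$-critical.

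Let $\zeta,\zeta'$ be bad for $y,y'$, with corresponding sets of coordinates $I,I'$. Suppose that $|y-y'|\le b:=\delta'\sqrt{k/10}$. Delete from $I'$ the at most $k/10$ coordinates with $|y_i-y_i'|>\delta'$. Both sets now consist of $\delta$-critical coordinates of $y$, so they share more than $0.7h>k/2$ elements. At a shared coordinate the two nearby half-integers coincide, which gives
$$\tfrac\delta2|\xi_i(\zeta)-\xi_i(\zeta')|\le3\delta' .$$
By Lemma 3.2, $|\zeta-\zeta'|<0.005$. Thus any two bad pairs satisfy
$$|\zeta-\zeta'|\le0.005+2|y-y'|/b. \tag{3.1}$$

Among the points that have a bad $\zeta$, take a maximal $0.0025b$-separated set, and select one bad $\zeta$ at each of its points. By (3.1) this selection is $4/b$-Lipschitz. Kirszbraun's theorem extends it to a $4/b$-Lipschitz map $\beta:\mathbb R^D\to B^p$. By (3.1) again, every $\zeta$ that is bad for $y$ is within $0.02$ of $\beta(y)$.

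Apply Lemma 3.1 to the points $\beta(y_t)$. The resulting $\zeta_t$ is not bad for $y_t$, so $y_t+\frac\delta2\xi(\zeta_t)$ is $(0.9h,\delta')$-admissible. This step is causal and has Lipschitz constant at most $1+C\sqrt{D/k}/\kappa$.

After $O(\log(2D/k))$ steps we have $h\le k$, and each coordinate has moved by less than $1/2$. Finally round each noncritical coordinate to the nearest integer, interpolating linearly across the critical intervals. The total Lipschitz constant is at most $\exp(C\log^2(2D/k))$. This is at most $d$, because $D/k=O(\log^2d)$. ∎

We can now construct the labels. The norm is allowed to depend on the point.

**Theorem 3.1** In round $t\le n$, let a point $x_t\in\mathbb R^d$, a Euclidean norm $|\cdot|_t\le2|\cdot|$ and a subspace $E_t\subset\mathbb R^m$ of dimension at most $m/4$ be given. Suppose that $|\cdot|_s$ and $|\cdot|_t$ agree within a factor $1\pm d^{-20}$ whenever their balls of radius $d^{14}$ about $x_s$ and $x_t$ intersect. Then there is a causal choice of vectors $h_t\in\mathbb R^m$ with $|h_t|\le2$ such that the sets
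$$\mathcal H_t=\{h_s:\ |x_s-x_t|_t\le2\}$$
have the following properties.

(1) Each $\mathcal H_t$ has at most $k+1$ elements.

(2) If $d^{12}/2\le|x_s-x_t|_t\le2d^{13}$, there is an index $u$ with $|x_u-x_t|_t\le3d^{13}$ such that
$$\operatorname{dist}(h-h',E_u)\ge1/d\qquad\text{for all }h\in\operatorname{conv}\mathcal H_s,\ h'\in\operatorname{conv}\mathcal H_t .$$

**Proof.** Put $\ell=d^{11}$.

*Step 1. Ellipsoids that are known in advance.* Call $t$ a *leader* if no earlier leader $a$ has $|x_a-x_t|_t\le10\ell$. Each leader $a$ fixes a maximal $1$-separated net of $\mathbb R^d$ in the norm $|\cdot|_a$. For a point $x$ of this net, put
$$B(a,x)=\{v\in\mathbb Z^d:\ |v-x|_a\le\ell\}.$$
Let $a(t)$ be the first leader with $|x_{a(t)}-x_t|_t\le20\ell$. Let $\hat x_t$ be a point of its net with $|\hat x_t-x_t|_{a(t)}\le1$, and put $B_t=B(a(t),\hat x_t)$.

Let $\mathcal B_t$ consist of all $B(a,x)$ with $a\le t$ and $|x-x_t|_a\le5\ell$. This family is known in round $t$ and has at most $n(11\ell)^d\le d^{12d}$ members. We have
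$$B_s\cap B_t\neq\emptyset\ \Rightarrow\ |x_s-x_t|_t\le3\ell,\qquad\quad|x_s-x_t|_t\le4\ell\ \Rightarrow\ B_s\in\mathcal B_t. \tag{3.2}$$
The first implication follows from the hypothesis on the norms. For the second, some leader $a\le t$ is within $10\ell$ of $x_t$, and hence within $20\ell$ of $x_s$. Therefore $a(s)\le t$.

*Step 2. Common coordinates.* For $v\in\mathbb Z^d$, let $\gamma_v$ be standard Gaussian in $\mathbb R^D$. For a finite set $B$, let $\iota_B$ be its indicator normalized in $\ell_2$, and put $Y(B)=10\sum_v\iota_B(v)\gamma_v$. In round $t$ the missing values on $B_t$ are chosen. A set is *fresh* if none of its values has yet been chosen.

At the start of round $t$, for each fresh $B\in\mathcal B_t$ and each $B'\in\bigcup_{s\le t}\mathcal B_s$, announce the events

- $|Y(B)-Y(B')|_\infty<5$, if $B\cap B'=\emptyset$;
- $|Y(B)-Y(B')|>20\sqrt D\,|\iota_B-\iota_{B'}|$, if $B'$ is also fresh.

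Each has conditional probability at most $e^{-D/2}$, and there are at most $d^{25d}<e^{D/2}$ of them. Choose the values by Lemma 2.2 and put $y_t=Y(B_t)$. We claim that
$$|x_s-x_t|_t>3\ell\ \Rightarrow\ |y_s-y_t|_\infty\ge5,\qquad\quad|x_s-x_t|_t\le2\ \Rightarrow\ |y_s-y_t|\le40\sqrt D\,d^{-9/2}. \tag{3.3}$$

In the first case, $B_s$ and $B_t$ are disjoint. Let $s'$ be the first index with $B_{s'}\cap B_s\ne\emptyset$, and define $t'$ likewise. By (3.2), $B_s\in\mathcal B_{s'}$ and $B_t\in\mathcal B_{t'}$. So the required event was announced in round $\max(s',t')$.

In the second case, let $u$ be the first index such that $B_u$ meets $B_s\cup B_t$. Both sets are fresh at the start of round $u$ and belong to $\mathcal B_u$, so the second event was announced. By comparing lattice points with unit cubes, $\#(B_s\cap B_t)$ is at least the volume of a $|\cdot|_t$-ball of radius $\ell-d$. Likewise $\#B_s$ and $\#B_t$ are at most the volume of one of radius $\ell+d$. Hence
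$$|\iota_{B_s}-\iota_{B_t}|^2\le2-2(1-2d/\ell)^d\le4d^{-9},$$
which proves (3.3).

*Step 3. Colours.* Apply Lemma 3.3 to the $y_t$ to obtain $z_t$. For $v\in\mathbb Z^D$, let $\alpha_v(z)$ be the measure of the set of $\tau\in[0,1)$ with $\lfloor z+\tau(1,\dots,1)\rfloor=v$. These weights sum to $1$, and
$$\sum_v|\alpha_v(z)-\alpha_v(z')|\le2\sqrt D\,|z-z'| .$$
Call a subset of $\mathbb Z^D$ a *chain* if it is totally ordered coordinatewise and its extreme elements differ by a $0$–$1$ vector with at most $k$ ones. The support $\Sigma_t$ of $\alpha(z_t)$ is a chain, so it has at most $k+1$ elements. Let the colour $v_t$ be an element of largest weight. Since $80Dd^{-7/2}<1/(k+1)$, (3.3) gives
$$|x_s-x_t|_t\le2\ \Rightarrow\ v_s\in\Sigma_t,\qquad\quad\Sigma_s\cap\Sigma_t\ne\emptyset\ \Rightarrow\ |x_s-x_t|_t\le3\ell. \tag{3.4}$$

*Step 4. Labels.* A chain through a given point is specified by the position of that point, the coordinates that jump, and the steps at which they jump. So the family $\mathcal C_t$ of chains meeting $\Sigma_t$ has at most $(k+1)^2(1+Dk)^k\le d^{3k}$ members.

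For $v\in\mathbb Z^D$, let $\sqrt m\,\eta_v$ be standard Gaussian in $\mathbb R^m$. In round $t$ the missing values on $\Sigma_t$ are chosen. Before that, announce the events

- $|\eta_v|>2$, for each fresh $v\in\Sigma_t$;
- $\operatorname{conv}\{\eta_v:v\in\Sigma\}$ comes within $1/d$ of $E_t+\operatorname{span}\{\eta_v:v\in\Sigma'\}$, for each fresh $\Sigma\in\mathcal C_t$ and each $\Sigma'\in\bigcup_{s\le t}\mathcal C_s$ disjoint from it.

For the second event, condition on all values outside $\Sigma$. The subspace has dimension at most $m/2$. Projected onto its orthogonal complement, the at most $k+1\le m/100$ vectors $\eta_v$ form a matrix whose least singular value is at least $1/2$, except with probability $e^{-m/200}$. Their convex hull is then at distance at least $1/(2\sqrt{k+1})>1/d$ from the subspace.

There are at most $d^{7k}$ events, and $d^{7k}<e^{m/200}$ when $c_0$ is small. Apply Lemma 2.2 and put $h_t=\eta_{v_t}$.

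Property (1) follows from (3.4). In (2), the chains $\Sigma_s$ and $\Sigma_t$ are disjoint. Let $s'$ and $t'$ be the first rounds whose chains meet $\Sigma_s$ and $\Sigma_t$, respectively, and put $u=\max(s',t')$. In round $u$ the second event was announced for these two chains, in one of the two orders. By (3.4), $x_u$ is within $3\ell$ of $x_s$ or of $x_t$. This proves (2). ∎

## 4. An embedding scheme at all scales

In this section, we add up the labels over all scales. Their derivatives would accumulate, so at each scale we also subtract part of the derivative already present.

**Definition 4.1** A *state* is a pair $S=(A,\lambda)$, where $A$ is an $m\times d$ matrix, $1\le\lambda\le2$, and the *slack* $\mu=\lambda-\|A\|^2$ is positive. For a vector $v$ and an $m\times d$ matrix $\Delta$, put
$$M=\lambda I-A^TA,\qquad W=\lambda I-AA^T,\qquad|v|_S=|M^{1/2}v|,\qquad\Delta^S=W^{-1/2}\Delta M^{-1/2}.$$
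For $S'=(A',\lambda')$, put
$$\omega(S,S')=\|(A'-A)^S\|+|\lambda'-\lambda|/\mu .$$
Let $\varepsilon=d^{-2}$, let $\Pi(A)$ be $A$ with its singular values truncated at $\varepsilon$, and put
$$F=\lambda^{-1}W^{1/2}\Pi(A)M^{1/2}.$$

Passing from $A$ to $A-F$ keeps the singular vectors and applies to the singular values the increasing map
$$\sigma\mapsto\sigma-\min(\sigma,\varepsilon)(1-\sigma^2/\lambda). \tag{4.1}$$

**Lemma 4.1** Let $S$ be a state, $\lambda'\in[1,2]$ and $\omega=\omega(S,S')\le c$. Then $S'$ is a state, and $M',W',\mu'$ lie within factors $1\pm C\omega$ of $M,W,\mu$. Moreover,
$$\|W^{-1/2}W'^{1/2}-I\|+\|\Pi(A')-\Pi(A)\|+\|(F'-F)^S\|\le C\sqrt d\,\omega .$$

**Proof.** Put $X=(A'-A)^S$. Since $A^TW^{1/2}=M^{1/2}A^T$,
$$M'=M^{1/2}(I-A^TX-X^TA-X^TWX)M^{1/2}+(\lambda'-\lambda)I .$$
This gives the assertion for $M'$ and for its least eigenvalue $\mu'$. The case of $W'$ is symmetric. The map $\Pi$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz in that norm. The remaining estimates follow from Lemma 2.3. ∎

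Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

**Algorithm 4.1** Given $x_1,\dots,x_n\in\mathbb R^d$ and $r_0>0$, put $r_j=r_0d^{-41j}$, $\Phi_0=0$ and $\lambda_0=1$. At level $j=0,1,\dots$, write
$$A_j=D\Phi_j,\qquad S_j(x)=(A_j(x),\lambda_j(x)),\qquad|\cdot|_{x,j}=|\cdot|_{S_j(x)} .$$
Let $W_t,F_t$ be the matrices of the state $S_j(x_t)$. Let $E_t$ be the span of the first $\lfloor m/4\rfloor$ left singular vectors of $A_j(x_t)$. Apply Theorem 3.1 to the points $x_t/r_j$, the norms $|\cdot|_{x_t,j}$ and the subspaces $E_t$, obtaining $h_t$. Define
$$\chi_t(x)=\psi\big(|x-x_t|^2_{x_t,j}/r_j^2\big)^q,\qquad p_t=\chi_t\prod_{s<t}(1-\chi_s),$$
$$G_j(x)=\sum_tp_t(x)\big[\varepsilon r_jW_t^{1/2}h_t-F_t(x-x_t)\big], \tag{4.2}$$
$$\Phi_{j+1}=\Phi_j+G_j,\qquad\lambda_{j+1}=\max\{\lambda_j,\ \|A_{j+1}\|^2+1/n\}.$$

**Lemma 4.2** Algorithm 4.1 is well defined. Every $S_j(x)$ is a state with slack at least $1/n$, and
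$$\omega(S_j(x),S_j(x'))\le\frac{|x-x'|_{x,j}}{d^{40}r_j}\qquad\text{whenever }|x-x'|_{x,j}\le d^{39}r_j. \tag{4.3}$$
Moreover $|G_j|\le C\varepsilon r_j$, the limit $\Phi=\lim\Phi_j$ is $\sqrt2$-Lipschitz, and $x_t\mapsto\Phi(x_t)$ is causal.

**Proof.** We use induction on $j$, including the assertion that the norms at a point change by a factor at most $2$ from one level to the next. Write $r=r_j$.

By (4.3) and Lemma 4.1, applied at a common point of two balls, the hypothesis of Theorem 3.1 holds. Also, if $x\in\operatorname{supp}\chi_t$, then
$$|x-x_t|_{x,j}\le2r,\qquad\omega(S_j(x),S_j(x_t))\le2d^{-40}. \tag{4.4}$$

*Derivatives.* Measure derivatives at $x$ in the norm $|\cdot|_{x,j}$. Since $\psi^{q-2}\le4(\psi^q+1/n)$, we have $|D^i\chi_t|\le C(q/r)^i(\chi_t+1/n)$ for $i=1,2$.

Regard $p_t$ as the probability that the first success occurs at $t$, in independent trials with success probabilities $\chi_s$. Then, for $a<b$,
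$$\sum_t\Big|\frac{\partial p_t}{\partial\chi_a}\Big|\le2\prod_{s<a}(1-\chi_s),\qquad\sum_t\Big|\frac{\partial^2p_t}{\partial\chi_a\partial\chi_b}\Big|\le2\prod_{s<b,\,s\ne a}(1-\chi_s).$$
The first products, weighted by $\chi_a+1/n$, sum to at most $2$. The second, weighted by $(\chi_a+1/n)(\chi_b+1/n)$, sum to at most $4$; the main term is the probability of at least two successes. Therefore
$$\sum_t|Dp_t|\le Cq/r,\qquad\sum_t|D^2p_t|\le Cq^2/r^2. \tag{4.5}$$

Let $S=S_j(x)$. By (4.4), each bracket in (4.2) that contributes at $x$ has length at most $C\varepsilon r$ after multiplication by $W^{-1/2}$, and $\|F_t^S\|\le C\varepsilon$. Hence $|G_j|\le C\varepsilon r$. Since $q\le d/\log d$, we also get
$$\|(DG_j(x))^S\|\le1/d,\qquad|W^{-1/2}D^2G_j(x)[v,v']|\le|v|_S|v'|_S/r. \tag{4.6}$$

*The bound $\lambda_{j+1}\le2$.* By (4.6) and Lemma 4.1,
$$\tilde\mu:=\lambda_j(x)-\|A_{j+1}(x)\|^2\ge(1-C/d)\mu .$$
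So $\lambda$ increases by $(1/n-\tilde\mu)_+$, which is at most $\min(1/n,C\mu/d)$.

Call level $j$ *active* at $x$ if $r_j/4\le|x-x_t|_{x,j}\le2r_j$ for some $t$. Each $t$ makes at most one level active, so there are at most $n$ active levels. It suffices to show that $\lambda$ does not increase at an inactive level.

At such a level every $\chi_t$ is identically $0$ or $1$ near $x$. So $DG_j(x)$ is either $0$ or $-F_t$ for a $t$ satisfying (4.4). Only the second case needs attention. If $\mu\ge1/2$, then $\tilde\mu\ge1/n$. If $\mu<1/2$, then $\|A\|\ge1/2$, and by (4.1) the slack of $(A-F,\lambda)$ is at least $(1+\varepsilon/4)\mu$. Replacing $F$ by $F_t$ multiplies this slack by at least $1-Cd^{-39}$. Thus $\tilde\mu\ge\mu\ge1/n$.

It follows that $S_{j+1}(x)$ is a state with slack at least $1/n$, and that $\omega(S_j(x),S_{j+1}(x))\le C/d$.

*The estimate (4.3).* Let $|x-x'|_{x,j+1}\le d^{39}r_{j+1}=r/d^2$, and put $b=|x-x'|_{x,j}/r$. By (4.3) and (4.6),
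$$\|(A_{j+1}(x')-A_{j+1}(x))^S\|\le Cb .$$
Lemma 4.1, with $\lambda_j(x)$ held fixed, shows that $\|A_{j+1}(x')\|^2$ and $\|A_{j+1}(x)\|^2$ differ by at most $Cb\mu$. So do $\lambda_j(x')$ and $\lambda_j(x)$, and hence so do $\lambda_{j+1}(x')$ and $\lambda_{j+1}(x)$. Therefore
$$\omega(S_{j+1}(x),S_{j+1}(x'))\le Cb\le d\,|x-x'|_{x,j+1}/r,$$
which is (4.3) at level $j+1$.

Finally, $\|A_j\|\le\sqrt2$ everywhere, so $\Phi$ is $\sqrt2$-Lipschitz. Near $x_t$ we have $\chi_t=1$, and so $p_s=0$ for $s>t$. By induction, the germs of $\Phi_j$ and $\lambda_j$ at $x_t$ depend only on $x_1,\dots,x_t$. ∎

The next lemma is the central estimate. At the given points, most directions stay available for new labels, however many levels have passed.

**Lemma 4.3** If $c_0$ is small enough, then $\sigma_{\lfloor m/4\rfloor+1}(A_j(x_t))\le d^{-30}$ for all $j$ and $t$.

**Proof.** Fix $x=x_t$ and write $S=S_j(x)=(A,\lambda)$. Here $\sum_sp_s(x)=1$. Differentiate (4.2) and replace $F_s,W_s$ by $F,W$. This gives
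$$A_{j+1}=A-F-FZ+U+\mathcal E, \tag{4.7}$$
where
$$Z=\sum_s(x-x_s)Dp_s(x),\qquad U=\varepsilon r_jW^{1/2}\sum_sh_sDp_s(x).$$
By (4.4), (4.5), Lemma 4.1 and Theorem 3.1(1),
$$\|M^{1/2}ZM^{-1/2}\|_1\le Cq,\quad\|U^S\|_1\le C\varepsilon q,\quad\operatorname{rank}U\le k+1,\quad\|\mathcal E^S\|\le d^{-38}. \tag{4.8}$$
In particular, $\Delta=-FZ+U+\mathcal E$ satisfies $\|\Delta^S\|_1\le C\varepsilon q$.

*Step 1. Few singular values reach $\varepsilon$.* Put
$$a_i(j)=\frac2\varepsilon\operatorname{artanh}\frac{\sigma_i(A_j(x))}{\sqrt{\lambda_j(x)}} .$$
Then $a_i(0)=0$. Since the slack is at least $1/n$, we also have $a_i(j)\le\varepsilon^{-1}\log(8n)\le d^3$. We follow these numbers through (4.7).

The derivative of $\operatorname{artanh}(\sigma/\sqrt\lambda)$ is $\sqrt\lambda/(\lambda-\sigma^2)$, and (4.1) multiplies $\lambda-\sigma^2$ by at most $1+2\varepsilon$. So subtracting $F$ lowers $a_i$ by at least $1$ when $\sigma_i\ge\varepsilon$. When $\sigma_i<\varepsilon$, it leaves $a_i\le4\varepsilon^2$.

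Next consider the states $S(\tau)=(A-F+\tau\Delta,\lambda)$ for $0\le\tau\le1$. An analytic path of matrices has an analytic singular value decomposition, with signed and unordered values $s_i(\tau)$ and orthonormal vectors $e_i(\tau),f_i(\tau)$ [19]. Since $s_i'=\langle e_i,\Delta f_i\rangle$,
$$\sum_i\frac{|s_i'|}{\lambda-s_i^2}=\sum_i|\langle e_i,\Delta^{S(\tau)}f_i\rangle|\le\|\Delta^{S(\tau)}\|_1\le2\|\Delta^S\|_1 .$$
Taking absolute values and sorting do not increase $\ell_1$ distances. So adding $\Delta$ changes $(a_i)$ by at most $Cq$ in $\ell_1$. Raising $\lambda$ only lowers the $a_i$. Altogether,
$$a_i(j+1)\le(a_i(j)-1)_++b_i(j),\qquad b_i(j)\ge0,\qquad\sum_ib_i(j)\le b:=Cq. \tag{4.9}$$

Fix $j$. For each $i$ with $a_i(j)\ge1$, let $\tau_i$ be the least $\tau\ge1$ with $a_i(j-\tau)<1$. For $1\le\tau\le\tau_i$, (4.9) gives
$$\sum_{l=j-\tau}^{j-1}b_i(l)\ge\tau-(a_i(j-\tau)-1)_+ .$$
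Taking $\tau=\tau_i$ shows that at most $2b$ indices have $\tau_i$ in any one interval $[2^h,2^{h+1})$. Taking $\tau=2d^3$ shows that at most $2b$ indices have $\tau_i\ge2d^3$. So at most $i_0=\lceil Cq\log d\rceil$ indices have $a_i(j)\ge1$. Since $\sigma_i\ge\varepsilon$ implies $a_i\ge1$, we obtain $\sigma_{i_0+1}(A_j(x))<\varepsilon$ for every $j$.

*Step 2. The others decay quickly.* Let $i\ge i_0$ and $\sigma=\sigma_{i+1}(A)<\varepsilon$. Let $P$ be the projection onto the orthogonal complement of the first $i$ left singular vectors of $A$.

By (4.1), $\|P(A-F)\|\le\sigma^3\le\sigma/4$. By (4.8), $\|PFZ\|_1\le Cq\sigma$. So $PFZ$ is the sum of a matrix of rank $O(q)$ and a matrix of norm at most $\sigma/4$. Also, $(I-P)A_{j+1}$ has rank at most $i$. Thus (4.7) gives, for some $i_1\le Cq$,
$$\sigma_{i+i_1+1}(A_{j+1}(x))\le\tfrac12\sigma_{i+1}(A_j(x))+2d^{-38}.$$
Iterate this over the last $h=\lceil40\log_2d\rceil$ levels, or back to $A_0=0$ if $j<h$. We get $\sigma_{i_0+hi_1+1}(A_j(x))\le d^{-30}$. Finally, $i_0+hi_1\le Cq\log d\le\lfloor m/4\rfloor$ when $c_0$ is small. ∎

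**Lemma 4.4** If $d^{12}r_j\le|x_s-x_t|\le d^{13}r_j$ for some $j\ge0$, then $|\Phi(x_s)-\Phi(x_t)|\ge d^{-17}|x_s-x_t|$.

**Proof.** Put $v=x_s-x_t$, $r=r_j$ and $S=S_j(x_t)$. Let $\Omega$ be the $|\cdot|_S$-ball of radius $4d^{13}r$ about $x_t$. It contains the segment $[x_t,x_s]$ and every $x_a$ that contributes to $G_j(x_s)$ or $G_j(x_t)$. By (4.3) and Lemma 4.1, the level-$j$ matrices $A$, $\Pi(A)$ and $W^{1/2}$ at any point of $\Omega$ are within $d^{-26}$ of those at $x_t$. Also $|\Phi-\Phi_{j+1}|\le d^{-41}r$.

Suppose first that $|v|_S\le|v|/2$. Then $|Av|^2\ge\frac34|v|^2$, so $|\Phi_j(x_s)-\Phi_j(x_t)|\ge0.8|v|$. The levels from $j$ on change this by at most $r$, and the assertion follows.

Otherwise Theorem 3.1(2) applies and gives an index $u$ with $x_u\in\Omega$. Let $P$ be the projection onto $E_u^\perp$. By Lemma 4.3, throughout $\Omega$,
$$\|PA\|+\|PW^{1/2}\Pi(A)\|\le Cd^{-26}.$$
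Hence $|P(\Phi_j(x_s)-\Phi_j(x_t))|\le Cd^{-13}r$. For $x=x_s$ or $x=x_t$, each contributing term $PF_a(x-x_a)$ in (4.2) has length at most $Cd^{-26}r$, because $|x-x_a|_{x_a,j}\le r$. Consequently
$$\big|P(\Phi(x_s)-\Phi(x_t))-\varepsilon rPW_u^{1/2}(h-h')\big|\le Cd^{-13}r$$
for some $h\in\operatorname{conv}\mathcal H_s$ and $h'\in\operatorname{conv}\mathcal H_t$.

The matrix $W_u^{1/2}$ commutes with $P$ and is at least $1/2$ on $E_u^\perp$. Since $|P(h-h')|\ge1/d$,
$$|\Phi(x_s)-\Phi(x_t)|\ge(d^{-3}/2-Cd^{-13})r\ge d^{-4}r\ge d^{-17}|v| .\qquad∎$$

**Theorem 4.1** For all large $d$, there is a causal rule assigning to any sequence of at most $\exp(cd/\log d)$ points $x_t\in\mathbb R^d$ points $\Psi_t\in\mathbb R^{\lfloor0.83d\rfloor}$ such that
$$d^{-26}|x_s-x_t|\le|\Psi_s-\Psi_t|\le d^{26}|x_s-x_t| .$$

**Proof.** First let the points lie in the unit ball. Run Algorithm 4.1 with $r_0=d^{-12-b}$ for $b=0,\dots,40$, and concatenate the results. The ranges in Lemma 4.4 cover $(0,d]$. We obtain a causal map into $\mathbb R^{41m}$ that multiplies distances by factors between $d^{-17}$ and $10$.

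For arbitrary points, use the inversion $I(w)=w/|w|^2$, which satisfies
$$|I(w)-I(w')|=\frac{|w-w'|}{|w||w'|}.$$
Apply the first case in dimension $d+1$ to $w_0=0$ and $w_t=I((x_t,1))$. Translate the images so that $w_0$ goes to $0$, and apply $I$ to the others. Distances between the $x_t$ are then multiplied by factors between $(d+1)^{-17}/100$ and $10(d+1)^{34}$. A fixed rescaling gives the assertion. ∎

Repeating Theorem 4.1 $O(\log d)$ times gives the following consequence.

**Corollary 4.1** For a given $n\ge16$, any $n$ points of $\mathbb R^d$ can be embedded causally in dimension $O(\log n\log\log n)$ with distortion $d^{O(\log d)}$, whatever their aspect ratio.

## 5. Complexity of inverse-free schemes

In this section, we prove the lower bound and compare it with two upper bounds.

**Theorem 5.1** There is $c>0$ such that the following holds for all large $d$. Let a deterministic inverse-free scheme make at most $\exp(cd/\log d)$ evaluations, each of which also returns the derivatives of all orders. Then there is a volume-preserving, $d^{53}$-bi-Lipschitz $C^\infty$ diffeomorphism $g$ of $\mathbb R^d$ such that

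(1) $|g(0)|=1$, and the solution $u^*$ of (2.2) has $|u^*|=1$;

(2) on problem (2.2), every point $u$ that the scheme queries or outputs satisfies
$$|g(u)|\ge1,\qquad|u-u^*|\ge\sqrt3/2 .$$

**Proof.** Let $x_1=0$, let $x_2,x_3,\dots$ be the queries, and let the last $x_t$ be the output. Apply Theorem 4.1 to this sequence. Answer the query $x_t$ by the value
$$y_t=(\Psi_t-\Psi_1,\,1,\,0,\dots,0)\in\mathbb R^d,$$
with derivative $I$ and all higher derivatives zero. This is possible because the rule is causal.

When the scheme has stopped, use concentration on the sphere to choose a unit vector $u^*$ with $\langle u^*,x_t\rangle\le|x_t|/2$ for all $t$. Then
$$\max\{3/4,\ (1+|x_t|^2)/2\}\le|u^*-x_t|^2\le2(1+|x_t|^2).$$
Also, $|y_t|^2=1+|\Psi_t-\Psi_1|^2$ is within a factor $d^{52}$ of $1+|x_t|^2$. So the pairs $(x_t,y_t)$, together with $(u^*,0)$, satisfy Lemma 2.1 with $\Lambda=2d^{26}$.

The resulting $g$ has bi-Lipschitz constant at most $144d^{52}\le d^{53}$ and agrees with every answer given. The scheme therefore behaves on $g$ exactly as above, and (1) and (2) follow. ∎

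For the upper bounds, a *halving step* takes $u,z\in H$ and finds $u'$ with $|g(u')-z|\le|g(u)-z|/2$.

**Lemma 5.1** Let $g$ be $L$-bi-Lipschitz. A halving step can be performed deterministically with $(5L^2)^d$ evaluations. If $g$ preserves volume, it can be performed with $O(d^4L^4\log(2dL))$ evaluations in expectation.

**Proof.** Put $r=|g(u)-z|$, and assume $r>0$. The point $g^{-1}(z)$ is within $Lr$ of $u$. Searching an $r/(2L)$-net of this ball proves the first assertion.

For the second, let $\pi$ have density proportional to $\exp(-8d|g(x)-z|/r)$. Its image under $g$ is log-concave, with mean $z$ and mean distance $r/8$ from $z$. So a sample from $\pi$ succeeds with probability at least $3/4$.

We use the isoperimetric inequality of [20, 21]. If a log-concave probability measure has mean distance $b$ from its mean, and two sets of measures $\pi_1,\pi_2$ are at distance $t$, then the remainder has measure at least $ct\pi_1\pi_2/b$. Pulling back by $g$ gives the same inequality for $\pi$ with $b=Lr/8$.

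Run the lazy Metropolis chain for $\pi$, with proposals uniform in balls of radius $\delta=r/(8dL)$. Each proposal is accepted with probability at least $1/e$. So the transition laws from two points at distance at most $\delta/\sqrt d$ have common mass at least some $c_1>0$.

Given a measurable partition into two sides, consider on each side the points from which the chain crosses with probability below $c_1/2$. These two sets are at distance at least $\delta/\sqrt d$. Either one of them has less than half the mass of its side, or the isoperimetric inequality bounds the remainder from below. In both cases the conductance $h$ is at least $c/(d^{3/2}L^2)$.

Start uniformly in the ball of radius $\delta$ about $u$. This law has density at most $Q=e^{8d+1}d!\,L^d$ with respect to $\pi$. By [22], the total variation distance from $\pi$ after $t$ steps is at most $\sqrt Q(1-h^2/2)^t$. Hence $O(d^4L^4\log(2dL))$ steps succeed with probability at least $1/2$. Test the result and repeat if necessary. ∎

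**Algorithm 5.1** Given $u_0\in H$, for $i=0,1,\dots$ compute
$$z_i=J_{g(u_i)}[g(u_i)-\rho N(u_i)],$$
and obtain $u_{i+1}$ from $u_i$ by $\lceil\log_2(4/(1-\theta))\rceil$ halving steps with target $z_i$.

**Theorem 5.2** On $\mathcal P(d,L,\theta)$, Algorithm 5.1 satisfies $R(u_{i+1})\le\frac{1+\theta}2R(u_i)$. Moreover, for all large $d$, consider the task of finding $u$ with $R(u)\le R(0)/2$ on $\mathcal P(d,d^{53},1/2)$.

(1) The least worst-case number of evaluations of a deterministic inverse-free scheme lies between $\exp(cd/\log d)$ and $\exp(Cd\log d)$.

(2) The same bounds hold when $g$ is required to preserve volume. In that case a randomized inverse-free scheme needs only $d^{O(1)}$ evaluations in expectation.

**Proof.** We have $z_i=\Theta(g(u_i))$, so $|z_i-\Theta(z_i)|\le\theta R(u_i)$. The halving steps give $|g(u_{i+1})-z_i|\le(1-\theta)R(u_i)/4$. Since $I-\Theta$ is $2$-Lipschitz,
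$$R(u_{i+1})\le2|g(u_{i+1})-z_i|+|z_i-\Theta(z_i)|\le\tfrac{1+\theta}2R(u_i).$$
For $\theta=1/2$, three iterations halve the residual, and Lemma 5.1 gives the upper bounds. The problems in Theorem 5.1 belong to $\mathcal P(d,d^{53},0)$ and have volume-preserving $g$, which gives the lower bounds. ∎

**Remark 5.1** The exponent $53$ has not been optimized, and a factor $\log^2d$ separates the exponents in Theorem 5.2(1). Theorem 5.1 does not address randomized schemes, bi-Lipschitz constants independent of $d$, or mappings with a prescribed bound on $D^2g$.
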